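# A Least-Squares Proof of the Dual Characterization of Semidefinite Convex Combinations

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short, self-contained proof of the main theorem of Eichfelder, Kugelmann, and Yıldırım on quadratic multiobjective optimization. For finitely many real symmetric matrices, that theorem characterizes by trace inequalities whether some convex combination is positive definite or positive semidefinite. We minimize the squared violation of suitably shifted trace inequalities and show, by comparison with one other matrix, that the minimum is zero. This settles all three cases at once. The only tools are the spectral theorem and Weierstrass' theorem; no duality, minimax, or separation theorem is invoked. As consequences, we recover the same authors' criterion for the absence of weakly efficient solutions in unconstrained convexlike quadratic problems, and their vector form of the characterization for two objectives.

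## 1 Introduction

Conflicting objectives are often treated by minimizing a weighted sum of them. For nonconvex objectives, every such sum may be unbounded below, and one would like a certificate for this failure. We consider the problem

$$
\underset{x\in\mathbb R^n}{\text{minimize}}\quad f(x)=(f_1(x),\dots,f_m(x))^\top,\qquad f_i(x)=x^\top\Gamma^ix+2(\beta^i)^\top x+\alpha_i, \tag{QMOP}
$$

with real symmetric matrices $\Gamma^i$, vectors $\beta^i\in\mathbb R^n$, and scalars $\alpha_i$. A convex combination of the objectives can have a minimizer only if the corresponding combination of the $\Gamma^i$ is positive semidefinite. It does have one if that combination is positive definite.

The main result of Eichfelder, Kugelmann, and Yıldırım [7, Theorem 3.12] describes when such combinations exist. No convex combination is positive definite exactly when some nonzero positive semidefinite matrix $S$ satisfies $\operatorname{tr}(\Gamma^iS)\leqq0$ for all $i$. No convex combination is positive semidefinite exactly when all these inequalities can be made strict. The proof in [7] sets up a semidefinite program, computes its Lagrangian dual, checks two Slater conditions, and applies strong duality.

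For linear combinations, such alternatives are classical; see [1, 6]. The shortest proofs known to us quote a separation theorem, as in [9, Lemmas 2.2.1 and 2.2.3], and they adapt to convex combinations; compare [7, Remark 3.13]. One can also quote a minimax theorem. In each case, the quoted theorem supplies the certificate. We obtain the certificate directly, as the solution of a least-squares problem. Remark 3.3 lists the steps that this saves.

The ingredients are not new. The argument belongs to the family of nearest-point proofs used by von Neumann and Morgenstern [13], and its quadratic estimate is of the kind used by Blackwell [2]. Sums of squared positive parts appear in game theory in the work of Brown and von Neumann [3]; see also [11]. The closest precedents are the least-squares proofs of alternatives for finite linear systems by Dax [5] and by Contesse, Hiriart-Urruty, and Penot [4]. Shifting by the max-min value is standard; see [14, Proposition 4]. A step toward the rank-one matrix of an extreme eigenvector is the basis of Hazan's algorithm [8]. Our contribution is to combine these devices into one short proof of the full theorem.

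Section 2 fixes the notation. Section 3 proves the main theorem and deduces [7, Theorem 3.20] on convexlike problems. Section 4 deduces the biobjective version [7, Theorem 4.4], and Section 5 concludes. The proof of the main theorem is complete in Section 3.1.

## 2 Preliminaries

Let $m,n$ be positive integers and $[m]:=\{1,\dots,m\}$. The relations $\leqq$ and $<$ between vectors are componentwise, and $\|\cdot\|$ is the Euclidean norm. For $y\in\mathbb R^m$, let $y_+$ have the components $\max\{y_i,0\}$. Then $y\leqq y_+$, and

$$
y\leqq z\quad\Longrightarrow\quad\|y_+\|\leqq\|z\|. \tag{1}
$$

We write $\mathcal S^n$, $\mathcal S^n_+$, and $\mathcal S^n_{++}$ for the real symmetric, positive semidefinite, and positive definite $n\times n$ matrices. The sets

$$
\Delta:=\Big\{\omega\in\mathbb R^m \;\Big|\; \omega\geqq0,\ \sum_{i=1}^m\omega_i=1\Big\},\qquad \mathcal D:=\{S\in\mathcal S^n_+\mid\operatorname{tr}(S)=1\}
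$$

are nonempty, compact, and convex. By the spectral theorem, $\mathcal D$ consists of the convex combinations of the matrices $xx^\top$ with $\|x\|=1$. Hence the smallest eigenvalue satisfies

$$
\lambda_{\min}(\Gamma)\leqq\operatorname{tr}(\Gamma S)\qquad\text{for all }\Gamma\in\mathcal S^n,\ S\in\mathcal D. \tag{2}
$$

Given $\Gamma^1,\dots,\Gamma^m\in\mathcal S^n$, put $\Gamma_\omega:=\sum_i\omega_i\Gamma^i$ and

$$
\Lambda:=\{\omega\in\Delta\mid\Gamma_\omega\in\mathcal S^n_+\},\qquad
\Lambda_+:=\{\omega\in\Delta\mid\Gamma_\omega\in\mathcal S^n_{++}\},\qquad
\varepsilon^*:=\max_{\omega\in\Delta}\lambda_{\min}(\Gamma_\omega).
$$

Since $\lambda_{\min}$ is continuous, the maximum is attained at some $\omega^*\in\Delta$. Thus

$$
\Lambda_+=\emptyset\iff\varepsilon^*\leqq0,\qquad\qquad\Lambda=\emptyset\iff\varepsilon^*<0. \tag{3}
$$

A point $\bar x$ is *weakly efficient* for (QMOP) if no $x$ satisfies $f(x)<f(\bar x)$. In particular, every minimizer of $\omega^\top f$ with $\omega\in\Delta$ is weakly efficient. The problem is *convexlike* if its upper image

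$$
U:=\{y\in\mathbb R^m\mid f(x)\leqq y\text{ for some }x\in\mathbb R^n\}
$$

is convex.

## 3 Quadratic Problems with Any Number of Objectives

### 3.1 Certificates for Convex Combinations of Matrices

The idea is to use the violations of the desired inequalities as weights. The definition of $\varepsilon^*$ then provides a rank-one matrix toward which the total violation decreases.

**Lemma 3.1.** *For all $\Gamma^1,\dots,\Gamma^m\in\mathcal S^n$,*

$$
\min_{S\in\mathcal D}\ \max_{i\in[m]}\ \operatorname{tr}(\Gamma^iS)=\varepsilon^*.
$$

*Proof.* By (2), every $S\in\mathcal D$ satisfies $\max_i\operatorname{tr}(\Gamma^iS)\geqq\operatorname{tr}(\Gamma_{\omega^*}S)\geqq\varepsilon^*$.

Define the affine map $r(S):=(\operatorname{tr}(\Gamma^iS)-\varepsilon^*)_{i\in[m]}$. Choose $S$ minimizing $\|r(S)_+\|$ on the compact set $\mathcal D$, and put $w:=r(S)_+$. It remains to show that $w=0$.

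Suppose that $w\neq0$. Then $\omega:=w/\sum_iw_i$ lies in $\Delta$, so some unit vector $x$ satisfies $x^\top\Gamma_\omega x\leqq\varepsilon^*$. For $q:=r(xx^\top)$, this says that $w^\top q\leqq0$. For $t\in(0,1]$, the matrix $S_t:=(1-t)S+t\,xx^\top$ lies in $\mathcal D$, and $r(S_t)\leqq(1-t)w+tq$. Minimality and (1) give

$$
\|w\|^2\ \leqq\ \|r(S_t)_+\|^2\ \leqq\ \|(1-t)w+tq\|^2\ \leqq\ (1-t)^2\|w\|^2+t^2\|q\|^2. \tag{4}
$$

For $t=\|w\|^2/(\|w\|^2+\|q\|^2)$, the right-hand side equals $(1-t)\|w\|^2<\|w\|^2$, a contradiction. □

We can now read off the main result, which is [7, Theorem 3.12].

**Theorem 3.2.** *Let $\Gamma^1,\dots,\Gamma^m\in\mathcal S^n$, and define*

$$
\mathcal C_{\leqq}:=\bigcap_{i\in[m]}\{S\in\mathcal S^n_+\setminus\{0\}\mid\operatorname{tr}(\Gamma^iS)\leqq0\},\qquad
\mathcal C_{<}:=\bigcap_{i\in[m]}\{S\in\mathcal S^n_+\setminus\{0\}\mid\operatorname{tr}(\Gamma^iS)<0\}.
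$$

*Then:*

*(i) $\Lambda_+\neq\emptyset$ if and only if $\mathcal C_{\leqq}=\emptyset$.*

*(ii) $\Lambda\neq\emptyset$ and $\Lambda_+=\emptyset$ if and only if $\mathcal C_{\leqq}\neq\emptyset$ and $\mathcal C_<=\emptyset$.*

*(iii) $\Lambda=\emptyset$ if and only if $\mathcal C_<\neq\emptyset$.*

*Proof.* Dividing a matrix in $\mathcal S^n_+\setminus\{0\}$ by its positive trace puts it in $\mathcal D$ and preserves the signs of all $\operatorname{tr}(\Gamma^iS)$. By Lemma 3.1, therefore, $\mathcal C_{\leqq}\neq\emptyset$ if and only if $\varepsilon^*\leqq0$, and $\mathcal C_<\neq\emptyset$ if and only if $\varepsilon^*<0$. Together with (3), this proves all three assertions. □

**Remark 3.3.** We compare this proof with the other routes known to us, counting the proofs of the theorems they quote.

(a) *Semidefinite duality.* Lemma 3.1 gives the equality of optimal values and the attainment stated in [7, Lemma 3.11 (iii)]. The Lagrangian, both Slater conditions, and the strong duality theorem are no longer needed.

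(b) *Separation in $\mathcal S^n$.* Here one separates $\operatorname{conv}\{\Gamma^1,\dots,\Gamma^m\}$ from $\mathcal S^n_{++}$, or strictly from $\mathcal S^n_+$. With the usual nearest-point proof of separation, this takes four steps:

1. finding nearest points;
2. deriving a variational inequality;
3. passing to a limit of unit normals when the sets touch, as they do in case (ii);
4. showing that the normal is positive semidefinite and that the separating constant has the required sign.

Our proof has counterparts of the first two steps only. Its certificate is the minimizer itself, which is nonzero and positive semidefinite from the outset.

(c) *Separation in $\mathbb R^m$.* One may instead assume that $r(\mathcal D)$ misses the nonpositive orthant and separate these two sets. This is the nearest relative of our proof, since $\|r(S)_+\|$ is the distance from $r(S)$ to that orthant, and the saving is smaller here. That route first proves a separating inequality for all points of both sets, and then determines the signs of the normal and the constant. In Lemma 3.1, the weights are nonnegative by definition, and a single competitor $S_t$ is tested.

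(d) *Minimax theorems.* For diagonal matrices $\Gamma^i$, Lemma 3.1 is von Neumann's minimax theorem for an arbitrary $m\times n$ game. Quoting a general minimax theorem therefore only moves the difficulty. Loomis' elementary proof [10], presented in [14, Section 5], inducts on the numbers of rows and columns. It does not apply as it stands, because the columns here are the matrices $xx^\top$, of which there are infinitely many for $n\geqq2$. Our proof needs no induction.

### 3.2 Existence of Weakly Efficient Solutions

The next result is [7, Theorem 3.20], which is proved there by a separate appeal to separation. It also follows from the diagonal case of Theorem 3.2.

**Corollary 3.4.** *A convexlike problem (QMOP) has no weakly efficient solution if and only if $U=\mathbb R^m$.*

*Proof.* If $U=\mathbb R^m$, then $f(\bar x)-(1,\dots,1)^\top\in U$ for every $\bar x$, so no $\bar x$ is weakly efficient.

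For the converse, note that a quadratic function that is bounded below on $\mathbb R^n$ attains its minimum. Indeed, in suitable orthonormal coordinates it has the form $c+\sum_k(\lambda_ku_k^2+2b_ku_k)$. Boundedness forces $\lambda_k>0$ or $\lambda_k=b_k=0$ for each $k$, so each summand has a minimizer.

Now suppose that there is no weakly efficient solution, and fix $y\in\mathbb R^m$. For every $\omega\in\Delta$, the function $\omega^\top f$ has no minimizer and is thus unbounded below. Hence the open sets $\{\omega\mid\omega^\top(f(x)-y)<0\}$, $x\in\mathbb R^n$, cover $\Delta$. Let $x^1,\dots,x^N$ give a finite subcover, and put

$$
B^i:=\operatorname{diag}\big(f_i(x^1)-y_i,\dots,f_i(x^N)-y_i\big),\qquad i\in[m].
$$

Every convex combination of the $B^i$ has a negative diagonal entry. Theorem 3.2 (iii) gives a matrix $S\in\mathcal S^N_+$, which we scale to have trace one, with $\operatorname{tr}(B^iS)<0$ for all $i$. This means that

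$$
\sum_{j=1}^N S_{jj}f(x^j)<y.
$$

The left-hand side is a convex combination of points of $U$, so it belongs to $U$. Consequently, $y\in U$. □

## 4 Quadratic Problems with Two Objectives

For $m=2$, matrix certificates can be replaced by vectors. In [7], the strict and the nonstrict case rest on two different cited rank reduction results. One rotation argument, in the spirit of the rank-one decomposition of Sturm and Zhang [12], covers both. Write

$$
h(x):=(x^\top\Gamma^1x,\ x^\top\Gamma^2x)^\top.
$$

**Lemma 4.1.** *Let $\Gamma^1,\Gamma^2\in\mathcal S^n$ and $S\in\mathcal S^n_+\setminus\{0\}$. Then some $x\neq0$ satisfies $h_i(x)\leqq\operatorname{tr}(\Gamma^iS)$ for $i=1,2$.*

*Proof.* By the spectral theorem, there are $k\geqq1$ linearly independent vectors $p^1,\dots,p^k$ with $\sum_jh_i(p^j)\leqq\operatorname{tr}(\Gamma^iS)$ for $i=1,2$. Take such a family with $k$ minimal, and suppose that $k\geqq2$. For every $\theta$, the nonzero vectors

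$$
u:=\cos\theta\,p^1+\sin\theta\,p^2,\qquad v:=-\sin\theta\,p^1+\cos\theta\,p^2
$$

satisfy $h(u)+h(v)=h(p^1)+h(p^2)$. The difference $h_1(u)-h_1(v)$ takes opposite values at $\theta=0$ and $\theta=\pi/2$, so it vanishes for some $\theta$. For this $\theta$, choose $z\in\{u,v\}$ with minimal $h_2(z)$. Then

$$
h(\sqrt2z)=2h(z)\leqq h(p^1)+h(p^2).
$$

The linearly independent family $\sqrt2z,p^3,\dots,p^k$ contradicts the minimality of $k$. Thus $k=1$. □

This yields [7, Theorem 4.4], whose third part is known as Yuan's lemma [15].

**Corollary 4.2.** *For $m=2$, Theorem 3.2 remains true when $\mathcal C_{\leqq}$ and $\mathcal C_<$ are replaced by $\{x\neq0\mid h(x)\leqq0\}$ and $\{x\neq0\mid h(x)<0\}$, respectively.*

*Proof.* A vector $x$ in either set gives the corresponding matrix certificate $xx^\top$. Conversely, Lemma 4.1 turns a matrix certificate of either kind into a vector in the corresponding set. □

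## 5 Conclusion

We proved the dual characterization of positive definite and semidefinite convex combinations, for any finite number of real symmetric matrices, from the single estimate (4). At the level $\varepsilon^*$, a matrix of least violation has no violation at all. The three cases of the theorem are then the three possible signs of $\varepsilon^*$. The existence criterion for unconstrained convexlike problems follows by specializing to diagonal matrices, and the biobjective characterization follows by plane rotations.
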